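# On the Approximability of Max-Min Fair Stochastic Allocation under Envy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawase and Sumita showed that an $\alpha$-approximation algorithm for utilitarian welfare yields an $\alpha$-approximately max-min fair lottery over allocations of indivisible goods. When the lottery must also be ex ante envy-free, their reduction does not apply, and they obtain only the ratio $1/n$ for $n$ agents. We extend the reduction to lotteries in which $k$ designated agents envy nobody. The ratio is $\alpha/(1+5\sqrt{k/\alpha^3})$, so their theorem is the case $k=0$. For $k\ge1$, we assume that the welfare algorithm accepts item prices and that the designated agents have XOS utilities with computable supporting prices. Using value queries alone, we obtain the ratio $1/(1+5\sqrt k)$ for gross-substitutes utilities and $1/(2+29\sqrt k)$ for submodular utilities. For subadditive utilities and $k=n$, an exact welfare algorithm without prices gives $1/(1+5\sqrt n)$. The order $\sqrt k$ is optimal. Even for matroid-additive utilities, beating $3/\sqrt k$ takes exponential time with value queries, and it is impossible in polynomial time for utilities given by circuits unless NP = RP.

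## Introduction

Lotteries make fairness attainable when goods cannot be divided. Two standard requirements on a lottery are *max-min fairness*, which maximizes the smallest expected utility, and *ex ante envy-freeness*, under which no agent prefers the random bundle of another agent to her own.

Kawase and Sumita (2020) studied the first requirement under the name MaxESW. Their main theorem turns an $\alpha$-approximation algorithm for the sum of utilities (MaxUSW) into an $\alpha$-approximation algorithm for MaxESW. They also showed that envy constraints change the problem: the envy-free MaxESW is NP-hard for matroid-additive utilities, although MaxUSW is easy for this class. They solved the case of a common matroid exactly. In general, they observed that giving all goods to a uniformly random agent achieves the ratio $1/n$.

The goal of this paper is to determine how much their reduction must lose under envy constraints. We fix a set $W$ of $k$ *protected* agents and require that none of them envies any other agent. The choices $W=\emptyset$ and $W=N$ give the two problems above. We show that, for the utility classes considered by Kawase and Sumita, a loss of $O(\sqrt k)$ suffices, and that this loss is necessary already for matroid-additive utilities. Our lotteries satisfy the envy constraints exactly.

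The square root arises as follows. In an optimal lottery, no protected agent values another bundle above her own. After a suitable scaling, each bundle is therefore worth only $O(k)$ to all protected agents together. If we spread these agents over $G$ copies of the market, then taking such a bundle out of an average copy harms them by $O(k/G)$. Choosing one copy at random loses a factor $G$. The two losses balance at $G\approx\sqrt k$.

### Related Work

Hartman et al. (2025) strengthened the reduction of Kawase and Sumita from max-min to leximin fairness, without envy constraints. Cole and Tao (2021) proved that envy-free Pareto-optimal lotteries exist. Caragiannis, Hansen, and Rathi (2023) placed their computation in PPAD for explicitly listed partitions, and showed that maximizing welfare over them is NP-hard. To our knowledge, no ratio asymptotically better than $1/n$ was known for the envy-free MaxESW, even for matroid-additive utilities. The strongest inapproximability bound we know of is $1-1/e$, for submodular utilities (Kawase and Sumita 2020).

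We borrow several ideas.

- The use of the ellipsoid method on the dual LP follows Kawase and Sumita, who build on Jansen (2003).
- Panchapakesan and Vaish (2026) prove that certain envy-free lotteries exist by scaling utilities so that the dual variables form a circulation, along which payments cancel. We use this cancellation with a flow that has sources, and we optimize the sources to obtain a welfare guarantee.
- Our payments are the minimal equilibrium prices of an assignment market (Leonard 1983; see also Halpern and Shah 2019). Our local search resembles the second-chance mechanism of Nisan and Ronen (2007).
- The lower bounds use the hidden-set matroids of Goemans et al. (2009) and Svitkina and Fleischer (2011), and the encoding technique of Dobzinski and Vondrák (2012).

### Our Results

1. Given an $\alpha$-approximation algorithm for MaxUSW with prices, and supporting prices for the protected agents, we approximate the constrained MaxESW within $\alpha/(1+5\sqrt{k/\alpha^3})$ (Theorem 1).
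2. With value queries alone, this gives $1/(1+5\sqrt k)$ for gross-substitutes utilities and $1/(2+29\sqrt k)$ for submodular utilities (Corollaries 1 and 2). The same ratios hold for the utilitarian and leximin objectives (Corollary 3).
3. For subadditive utilities, an exact algorithm for the ordinary MaxUSW gives the ratio $1/(1+5\sqrt n)$ for the envy-free MaxESW (Theorem 2).
4. For every $k\ge10$, no polynomial-time algorithm beats $3/\sqrt k$ for matroid-additive utilities. This is unconditional for value queries (Theorem 3), and holds for circuits unless NP = RP (Theorem 4). For the envy-free MaxESW, the bound is $3/\sqrt{n-1}$.

## Preliminaries

A market consists of a set $N$ of $n$ agents, a set $E$ of $m$ goods, and monotone utility functions $u_i\colon2^E\to\mathbb Z_+$ with $u_i(\emptyset)=0$, accessed by value queries. Let $\mu=\max_iu_i(E)$. An *allocation* $\mathbf X=(X_i)_{i\in N}$ is a tuple of disjoint subsets of $E$, and $\mathcal X$ is the set of all allocations. For $c\in\mathbb R^E$, we write $c(S)=\sum_{e\in S}c_e$.

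A *lottery* $p$ is a distribution on $\mathcal X$, represented by listing its support with the probabilities. We put $U_i(p)=\mathbb E_{\mathbf X\sim p}[u_i(X_i)]$ and $\mathrm{ESW}(p)=\min_iU_i(p)$. For $W\subseteq N$, the lottery is *$W$-envy-free* if

$$U_i(p)\ge\mathbb E_{\mathbf X\sim p}[u_i(X_j)]\qquad(\forall i\in W,\ \forall j\in N).$$

An $N$-envy-free lottery is simply called *envy-free*.

> **$W$-envy-free MaxESW**
>
> **Instance** A market and a set $W\subseteq N$ of size $k$.
>
> **Goal** Maximize $\mathrm{ESW}(p)$ over $W$-envy-free lotteries $p$.

We denote the optimal value by OPT.

**Example 1.** There is one good. One unprotected agent values it at 1, and $k$ protected agents value it at $\theta\ge1$. Without envy constraints, the best ESW is $\theta/(\theta+k)$, which tends to 1. With them, $\mathrm{OPT}=1/(k+1)$. Hence an algorithm that loses $o(k)$ cannot use the unconstrained optimum as its benchmark.

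> **Priced MaxUSW**
>
> **Instance** A market, weights $w_i\in\mathbb Q_+$, and prices $c_i\in\mathbb Q_+^E$ for $i\in N$.
>
> **Goal** Maximize $\sum_i(w_iu_i(X_i)-c_i(X_i))$ over $\mathbf X\in\mathcal X$.

Let $\alpha\in(0,1]$ be rational. As in Sviridenko, Vondrák, and Ward (2017), we measure approximation on the utility term. An *$\alpha$-approximation algorithm* for this problem is a deterministic polynomial-time algorithm whose output $\mathbf X$ satisfies

$$\sum_i\bigl(w_iu_i(X_i)-c_i(X_i)\bigr)\ge\sum_i\bigl(\alpha w_iu_i(Y_i)-c_i(Y_i)\bigr)\qquad(\forall\mathbf Y\in\mathcal X).\tag{1}$$

With zero prices, this is the MaxUSW algorithm assumed by Kawase and Sumita. To run it on a subset of the agents, we give the others zero weights and prices and discard their bundles.

We use two standard properties of the ellipsoid method (Grötschel, Lovász, and Schrijver 1993, Chapters 3 and 6).

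- **(E1)** Start from a ball of radius 2 in $\mathbb R^k$, and answer each query by a half-space whose interior misses the query point. After $\mathrm{poly}(k,\log(1/\nu))$ queries of polynomial size, the part of the ball lying in all these half-spaces has volume less than $\nu$.
- **(E2)** Suppose that each query is answered by a violated inequality of encoding size at most $\psi$. After polynomially many queries of polynomial size, in the dimension and $\psi$, the returned inequalities have no common solution.

### Classes of Utility Functions

**Definition 1.** A utility function $u$ is

- *matroid-additive*, if $u(S)$ is the maximum weight of an independent subset of $S$ in a matroid with nonnegative weights;
- *gross-substitutes*, if for any prices and any demanded set $S$, after some prices are raised there is a demanded set containing all goods of $S$ whose prices are unchanged;
- *submodular*, if $u(S)+u(T)\ge u(S\cup T)+u(S\cap T)$ for all $S,T$;
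- *XOS*, if every $S$ has *supporting prices*, that is, a vector $a\in\mathbb Q_+^E$ that vanishes outside $S$ and satisfies $a(S)=u(S)$ and $a(T)\le u(T)$ for all $T$;
- *subadditive*, if $u(S\cup T)\le u(S)+u(T)$ for all $S,T$.

Each class is contained in the next. For a submodular function, the marginal values along any ordering of $S$ are supporting prices, so value queries suffice to compute them.

## Dual-based Algorithm with Envy Constraints

Let APP be an $\alpha$-approximation algorithm for the priced MaxUSW, and suppose that supporting prices of the protected agents can be computed in polynomial time. Throughout this section, $k\ge1$, $\mu\ge 1$, and

$$\kappa=\sqrt{k/\alpha^3}\ge1,\qquad G=\bigl\lceil\sqrt{2k/\alpha}\,\bigr\rceil,\qquad\Gamma=(1+4.25\kappa)/\alpha.$$

Consider the LP

$$\begin{aligned}\min\quad&\textstyle\sum_{\mathbf X}q_{\mathbf X}\\ \text{s.t.}\quad&\textstyle\sum_{\mathbf X}u_i(X_i)\,q_{\mathbf X}\ge1&&(\forall i\in N),\\&\textstyle\sum_{\mathbf X}(u_i(X_i)-u_i(X_j))\,q_{\mathbf X}\ge0&&(\forall i\in W,\ \forall j\ne i),\\&q\ge0.\end{aligned}\tag{2}$$

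Normalizing a feasible $q$ gives a $W$-envy-free lottery with ESW at least $1/\sum_{\mathbf X}q_{\mathbf X}$. The dual is

$$\max\ \sum_{i\in N}z_i\quad\text{s.t.}\quad L(\mathbf X)\le1\ \ (\forall\mathbf X\in\mathcal X),\qquad z,y\ge0,\tag{3}$$

where $y_{ii}=0$ and

$$L(\mathbf X)=\sum_{j\in N}z_ju_j(X_j)+\sum_{i\in W}\sum_{j\in N}y_{ij}\bigl(u_i(X_i)-u_i(X_j)\bigr).$$

Utilities occur in $L$ with both signs, so APP cannot be used to maximize it. Instead, given $(z,y)$, we either find a *violated* allocation, meaning one with $L(\mathbf X)>1$, or certify that $\sum_iz_iU_i(p)\le\Gamma$ for every $W$-envy-free lottery $p$. To *test* an allocation means to evaluate $L$ and, if the allocation is violated, to stop and return it.

Fix rational $z>0$ and $y\ge0$ until the end of the proof of Lemma 4.

### Scaling the Utilities

For $i\in W$, let

$$d_i=z_i+\sum_{j\notin W}y_{ij}>0,\qquad D_i=d_i+\sum_{j\in W}y_{ij}.$$

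If $\mathbf X$ gives goods only to $W$, then

$$L(\mathbf X)=\sum_{j\in W}\Bigl(D_ju_j(X_j)-\sum_{i\in W}y_{ij}u_i(X_j)\Bigr).\tag{4}$$

A *reassignment* of such an $\mathbf X$ hands out its bundles along a partial matching between $W$ and the bundles. By (4), a reassignment maximizing $L$ is found by maximum-weight bipartite matching.

Define the $W\times W$ matrix $B$ by

$$(B\lambda)_j=D_j\lambda_j-\sum_{i\in W}y_{ij}\lambda_i.$$

Then $\sum_j(B\lambda)_j=\sum_id_i\lambda_i$. Moreover, $B=(I-R)D$, where $D=\mathrm{diag}(D_i)$ and the nonnegative matrix $R_{ji}=y_{ij}/D_i$ has column sums less than 1. Hence $B^{-1}=D^{-1}\sum_{t\ge0}R^t$ is nonnegative and has a positive diagonal. It follows that

$$\varphi_{\mathbf X}(\beta)=\sum_{i\in W}\frac{u_i(X_i)}{(B^{-1}\beta)_i}$$

is convex and nonincreasing on positive vectors $\beta$. Let

$$Q_s=\Bigl\{\beta\in\mathbb R^W:\ \beta_i\ge\tfrac1{10k}\ (\forall i),\ \ \sum_i\beta_i\le s\Bigr\}.$$

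**Lemma 1.** Let $\mathcal S$ be a nonempty set of allocations to $W$, none of which has a violated reassignment. Then some $\beta\in Q_{1.1}$ satisfies $\varphi_{\mathbf X}(\beta)\le2k$ for all $\mathbf X\in\mathcal S$.

*Proof.* The function $\mathbb E_{\mathbf X\sim p}[\varphi_{\mathbf X}(\beta)]$ is continuous, convex in $\beta\in Q_{1.1}$, and linear in the lottery $p$ on $\mathcal S$. By the minimax theorem, it suffices to find, for each fixed $p$, a point $\beta\in Q_{1.1}$ at which it is at most $2k$.

Put $v_{il}=\mathbb E_{\mathbf X\sim p}[u_i(X_l)]$ for $i,l\in W$. Let $W'$ consist of the agents $i$ with $v_{il}>0$ for some $l$. Consider the following variant of the program of Eisenberg and Gale (1959), over $x\in\mathbb R_+^{W'\times W}$:

$$\max\ \sum_{i\in W'}\log V_i-\sum_{i,l}x_{il}\quad\text{s.t.}\quad\sum_ix_{il}\le1\ \ (\forall l\in W),\qquad\text{where }V_i=\sum_lv_{il}x_{il}.$$

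Take an optimal solution, and set $V_i=0$ and $x_{il}=0$ for $i\in W\setminus W'$. The KKT conditions give numbers $P_l\ge1$ such that

- $v_{il}\le V_iP_l$ for all $i,l\in W$, with equality if $x_{il}>0$;
- $P_l=1$ unless $\sum_ix_{il}=1$.

The first condition gives $\sum_lx_{il}P_l=1$ for $i\in W'$. Therefore $x$ is doubly substochastic, and

$$\sum_lP_l\le k+\sum_{i,l}x_{il}P_l\le2k,\qquad\sum_lx_{jl}v_{il}\le V_i\quad(\forall i,j\in W).\tag{5}$$

Let $J=\{j:(BV)_j>0\}$. By the Birkhoff–von Neumann theorem, the rows of $x$ indexed by $J$ are the marginals of a random partial matching. Draw $\mathbf X\sim p$ independently and reassign it along this matching. By (4) and (5), the expected value of $L$ is

$$\sum_{j\in J}\Bigl(D_jV_j-\sum_{i\in W}y_{ij}\sum_lx_{jl}v_{il}\Bigr)\ge\sum_{j\in J}(BV)_j.$$

No reassignment is violated, so the right side is at most 1. Thus $\beta_j=\max\{(BV)_j,0\}+1/(10k)$ defines a point of $Q_{1.1}$. Since $B^{-1}\ge0$, we have $B^{-1}\beta\ge V$. Together with $v_{ii}\le V_iP_i$, this gives

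$$\mathbb E_{\mathbf X\sim p}[\varphi_{\mathbf X}(\beta)]=\sum_{i\in W}\frac{v_{ii}}{(B^{-1}\beta)_i}\le\sum_{i\in W}P_i\le2k.\qquad\square$$

**Lemma 2.** In polynomial time, and without using prices, we can find either a violated allocation or a positive vector $\lambda\in\mathbb Q^W$ such that

$$B\lambda\ge0,\qquad\sum_{i\in W}d_i\lambda_i\le1.2,\qquad\sum_{i\in W}\frac{u_i(Y_i)}{\lambda_i}\le\frac{2k}\alpha\quad(\forall\mathbf Y\in\mathcal X).\tag{6}$$

*Proof.* Run (E1) from the ball around the origin, which contains $Q_{1.2}$. A query outside $Q_{1.2}$ is answered by a violated defining inequality. For a query $\beta\in Q_{1.2}$, put $\lambda=B^{-1}\beta$. Run APP on $W$ with weights $1/\lambda_i$ and zero prices, and test the best reassignment of its output $\mathbf X$.

If $\varphi_{\mathbf X}(\beta)\le2k$, return $\lambda$. It satisfies (6) by (1) and $\sum_id_i\lambda_i=\sum_i\beta_i$. Otherwise, answer with the half-space

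$$\{\beta':\nabla\varphi_{\mathbf X}(\beta)^\top(\beta'-\beta)\le0\}.$$

The gradient is nonzero because $\nabla\varphi_{\mathbf X}(\beta)^\top\beta=-\varphi_{\mathbf X}(\beta)$. By convexity, this half-space contains every positive $\beta'$ with $\varphi_{\mathbf X}(\beta')\le2k$.

Suppose that the procedure has not stopped within the number of queries given by (E1) for $\nu=(10k)^{-k}$. Apply Lemma 1 to the outputs of APP so far, together with the empty allocation, and let $\beta^*$ be the resulting point. The cube $\beta^*+[0,1/(10k)]^W$ lies in $Q_{1.2}$. Since each $\varphi_{\mathbf X}$ is nonincreasing, the cube also lies in every half-space used. Its volume is $\nu$, which contradicts (E1). $\square$

### Affine Upper Bounds on the Utilities

Fix $\lambda$ satisfying (6), and write $\tilde u_i=u_i/\lambda_i$. We next bound each protected utility by an affine function that is small on the bundles of all $W$-envy-free lotteries.

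**Lemma 3.** In time polynomial in the input size and $1/\alpha$, we can find either a violated allocation, or numbers $r_i,\tau_i$ and vectors $c_i\in\mathbb Q_+^E$ for $i\in W$ such that

1. $u_i(T)\le r_i+c_i(T)$ for all $T\subseteq E$;
2. $r_i+\mathbb E_{\mathbf X\sim p}[c_i(X_j)]\le\tau_i$ for every $W$-envy-free lottery $p$ and every $j\in N$;
3. $\sum_{i\in W}d_i\tau_i\le4.25\kappa$.

*Proof.* A *layered allocation* $\mathbf A$ gives each agent $i\in W$ a *lot*, which consists of a layer in $\{1,\dots,G\}$ and a bundle $A_i$. Bundles in the same layer must be disjoint. Its welfare is $F=\sum_{i\in W}\tilde u_i(A_i)$. Each layer is an allocation, so (6) gives $F\le2kG/\alpha$. We start with empty bundles and repeat the following three steps.

*Step (a): matching.* Permute the lots among the agents so as to maximize $F$.

*Step (b): surpluses.* Give the arc $(i,j)$ the length $\tilde u_j(A_j)-\tilde u_i(A_j)$. By Step (a), there is no negative cycle. Add a source with an arc of length $\tilde u_j(A_j)$ to each $j\in W$. Let $\sigma_j$ be the distance from the source to $j$, and put $\pi_j=\tilde u_j(A_j)-\sigma_j$. The shortest-path inequalities give

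$$\pi_j\ge0,\qquad\tilde u_i(A_j)\le\sigma_i+\pi_j\quad(\forall i,j\in W),\tag{7}$$

with equality in the second inequality when $i=j$.

Let $i_0,\dots,i_s=i$ be the agents on a simple shortest path to $i$. Discard the lot of $i_0$, and give each $i_{t-1}$ the lot of $i_t$. The result is a layered allocation $\mathbf A^{-i}$ for $W\setminus\{i\}$ with welfare exactly $F-\sigma_i$.

*Step (c): insertion.* For each $i\in W$ and each layer $\ell$, take supporting prices of $\tilde u_j$ at the bundle of $j$, for every agent $j$ in layer $\ell$ of $\mathbf A^{-i}$. Let $a^{i\ell}$ be their sum. Run APP on agent $i$ alone, with weight $1/\lambda_i$ and prices $a^{i\ell}$, and let $S$ be her bundle. Suppose that

$$\tilde u_i(S)-a^{i\ell}(S)>\sigma_i+0.1.$$

Then modify $\mathbf A^{-i}$ by removing $S$ from the bundles in layer $\ell$ and giving $i$ the lot $(\ell,S)$, and return to Step (a). By the definition of supporting prices, the other agents lose at most $a^{i\ell}(S)$ in total. Hence the new welfare exceeds $F+0.1$.

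After at most $20kG/\alpha$ insertions, Step (c) finds none. At that point, (1) gives

$$\alpha\,\tilde u_i(T)\le\sigma_i+0.1+a^{i\ell}(T)\qquad(\forall i,\ \ell,\ T).\tag{8}$$

Define

$$r_i=\frac{\lambda_i(\sigma_i+0.1)}\alpha,\qquad c_i=\frac{\lambda_i}{\alpha G}\sum_{\ell=1}^Ga^{i\ell},\qquad\tau_i=r_i+\frac{2k\lambda_i}{\alpha^2G}.$$

Averaging (8) over $\ell$ proves the first property.

Every agent of $\mathbf A^{-i}$ lies in exactly one layer, so $\sum_\ell a^{i\ell}(T)\le\sum_{h\in W}\tilde u_h(T)$. For a $W$-envy-free lottery $p$ and any $j\in N$, it follows that

$$\mathbb E_{\mathbf X\sim p}\Bigl[\sum_\ell a^{i\ell}(X_j)\Bigr]\le\sum_{h\in W}\frac{\mathbb E_{\mathbf X\sim p}[u_h(X_j)]}{\lambda_h}\le\sum_{h\in W}\frac{U_h(p)}{\lambda_h}\le\frac{2k}\alpha.\tag{9}$$

The middle inequality is envy-freeness, and the last one is (6). This proves the second property.

Finally, test the $G$ allocations formed by the layers of $\mathbf A$. If none is violated, then summing (4) over the layers and applying (7) gives

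$$\begin{aligned}G&\ge\sum_{i\in W}d_i\lambda_i\tilde u_i(A_i)+\sum_{i,j\in W}y_{ij}\lambda_i\bigl(\tilde u_i(A_i)-\tilde u_i(A_j)\bigr)\\&\ge\sum_{i\in W}d_i\lambda_i(\sigma_i+\pi_i)+\sum_{i,j\in W}y_{ij}\lambda_i(\pi_i-\pi_j)\\&=\sum_{i\in W}d_i\lambda_i\sigma_i+\sum_{j\in W}\pi_j(B\lambda)_j\ \ge\ \sum_{i\in W}d_i\lambda_i\sigma_i.\end{aligned}$$

By (6) and $\sqrt{2k/\alpha}\le G\le\sqrt{2k/\alpha}+1$, we conclude that

$$\sum_{i\in W}d_i\tau_i\le\frac{G+0.12}\alpha+\frac{2.4k}{\alpha^2G}\le2.2\sqrt2\,\kappa+\frac{1.12}\alpha\le4.25\kappa.\qquad\square$$

### The Approximation Guarantee

One more call to APP accounts for all unprotected agents. This is why the loss does not depend on $n$.

**Lemma 4.** Given $z>0$ and $y\ge0$, in time polynomial in the input size and $1/\alpha$, we can either find a violated allocation or correctly assert that $\sum_{i\in N}z_iU_i(p)\le\Gamma$ for every $W$-envy-free lottery $p$.

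*Proof.* Apply Lemmas 2 and 3. Then run APP on $N\setminus W$, where agent $j$ has weight $z_j$ and prices $\sum_{i\in W}y_{ij}c_i$, and test its output $\mathbf X$. Suppose that no violated allocation has been found, and let $p$ be $W$-envy-free. Then

$$\begin{aligned}1\ge L(\mathbf X)&\ge\sum_{j\notin W}\Bigl(z_ju_j(X_j)-\sum_{i\in W}y_{ij}\bigl(r_i+c_i(X_j)\bigr)\Bigr)\\&\ge\sum_{j\notin W}\Bigl(\alpha z_jU_j(p)-\sum_{i\in W}y_{ij}\tau_i\Bigr).\end{aligned}$$

The first line uses property 1 of Lemma 3. The second uses (1), averaged over $\mathbf Y\sim p$, and property 2. These two properties also give $U_i(p)\le\tau_i$ for $i\in W$. By the definition of $d_i$,

$$\alpha\sum_{i\in N}z_iU_i(p)\le1+\sum_{i\in W}d_i\tau_i\le1+4.25\kappa.\qquad\square$$

To handle queries with $z\ge0$, we apply Lemma 4 to

$$(z',y')=\frac1{1.05}\Bigl(z+\frac{\mathbf 1}{20n\mu},\ y\Bigr).\tag{10}$$

The corresponding function satisfies $L'\le(L+0.05)/1.05$. Hence an allocation violated for $(z',y')$ is also violated for $(z,y)$. The assertion for $(z',y')$ implies $\sum_iz_iU_i(p)\le1.05\,\Gamma$.

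> **Algorithm 1:** Approximation algorithm for the $W$-envy-free MaxESW
>
> 1. For each integer power $t$ of $1.05$ between $1/(2n\Gamma)$ and $\mu$, perform Steps 2 and 3.
> 2. Run (E2) on the constraints of (3) together with $\sum_iz_i\ge1/t$. Check this last constraint and the signs directly, and then apply Lemma 4 through (10). If it finds no violated allocation, abandon this $t$.
> 3. Otherwise, let $\mathcal S$ be the set of violated allocations found. Compute a basic optimal solution of (2) with $q_{\mathbf X}=0$ outside $\mathcal S$, and normalize it.
> 4. Return the best lottery obtained.

**Theorem 1.** Suppose that the priced MaxUSW has an $\alpha$-approximation algorithm, and that the $k$ agents in $W$ have XOS utilities with polynomial-time computable supporting prices. Then we can find a $W$-envy-free lottery $p$ with

$$\mathrm{ESW}(p)\ge\frac{\alpha}{1+5\sqrt{k/\alpha^3}}\cdot\mathrm{OPT}$$

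in time polynomial in $n$, $m$, $\log\mu$, and $1/\alpha$. For $k=0$, no prices are needed.

*Proof.* The case $k=0$ is Theorem 4 of Kawase and Sumita (2020), so let $k\ge1$. If $u_i(E)=0$ for some $i$, the empty allocation is optimal. Otherwise, giving all goods to a uniformly random agent shows that $1/n\le\mathrm{OPT}\le\mu$.

The inequalities returned in Step 2 have size polynomial in $n$, $\log\mu$, and $\log(1/\alpha)$. Thus Algorithm 1 runs within the stated time.

Suppose that $t$ is not abandoned. By (E2), the dual (3) restricted to $\mathcal S$, which is feasible at the origin, has optimal value less than $1/t$. By LP duality, so does the restricted primal. Step 3 therefore yields a $W$-envy-free lottery with ESW greater than $t$.

Let $p^*$ be optimal. If $t<\mathrm{OPT}/(1.05\,\Gamma)$, then every query passed to Lemma 4 satisfies $\sum_iz_iU_i(p^*)\ge\mathrm{OPT}/t>1.05\,\Gamma$. Hence such a $t$ is not abandoned. The largest such $t$ in Step 1 is at least $\mathrm{OPT}/(1.05^2\,\Gamma)$. The theorem follows, since $1.05^2(1+4.25\kappa)\le1+5\kappa$ for $\kappa\ge1$. $\square$

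We now supply APP for two classes of utilities.

**Corollary 1.** For gross-substitutes utilities, the $W$-envy-free MaxESW has a polynomial-time $1/(1+5\sqrt k)$-approximation algorithm using value queries.

*Proof.* Gross-substitutes functions are closed under subtracting additive functions and under convolution. Their demand sets are found greedily, and MaxUSW is solvable in polynomial time for them (see Paes Leme 2017). Hence $u_i'(S)=\max_{T\subseteq S}(w_iu_i(T)-c_i(T))$ is monotone, gross-substitutes, and efficiently computable. Solve MaxUSW for these functions and give each agent the maximizing subset of her bundle. This achieves (1) with $\alpha=1$. $\square$

**Corollary 2.** For submodular utilities, the $W$-envy-free MaxESW has a deterministic polynomial-time $1/(2+29\sqrt k)$-approximation algorithm using value queries.

*Proof.* We use the cost-scaled greedy rule of Nikolakaki, Ene, and Terzi (2021). Process the goods in any order. For a good $e$ and the current bundles $X_i$, let

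$$g_e=\max\Bigl\{0,\ \max_i\bigl[w_i\bigl(u_i(X_i\cup\{e\})-u_i(X_i)\bigr)-2c_i(\{e\})\bigr]\Bigr\}.$$

If $g_e>0$, give $e$ to a maximizing agent. At the end, $\sum_eg_e=\sum_i(w_iu_i(X_i)-2c_i(X_i))$. For any allocation $\mathbf Y$, monotonicity and submodularity give

$$\sum_iw_iu_i(Y_i)\le\sum_iw_iu_i(X_i)+\sum_eg_e+2\sum_ic_i(Y_i).$$

Together, these are (1) with $\alpha=1/2$. Finally, $2(1+5\sqrt{8k})\le2+29\sqrt k$. $\square$

Hartman et al. (2025, Theorem 10.1) consider any finite set of states with nonnegative utilities, including one state of utility zero for everyone. From a $\rho$-approximation algorithm for weighted utilitarian welfare, they compute a distribution over states whose utility vector is at least $\rho$ times that of every other distribution in the leximin order. Their guarantee, and hence the second part of the next corollary, holds up to the arbitrarily small error of a binary search.

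**Corollary 3.** Under the assumptions of Theorem 1, the same ratio is achievable over $W$-envy-free lotteries for $\sum_iw_iU_i(p)$, for any $w\in\mathbb Q_+^N$, and for the leximin objective in the above sense.

*Proof.* For $k=0$, APP solves the weighted problem. For $k\ge1$, normalize $\max_iw_i=1$. Replace the first $n$ constraints of (2) by the single constraint $\sum_{\mathbf X}q_{\mathbf X}\sum_iw_iu_i(X_i)\ge1$. The dual now maximizes a scalar $\xi\ge0$ subject to the constraints of (3) with $z=\xi w$. Lemma 4 covers these queries. The proof of Theorem 1 therefore applies with the constraint $\xi\ge1/t$ and with $t$ ranging up to $n\mu$.

A basic solution of this LP lies on an extreme ray of the cone defined by the envy and sign constraints. After normalization, it is a vertex of the polytope of $W$-envy-free lotteries. Apply the theorem of Hartman et al. with these vertices as states and the empty allocation as the zero state. $\square$

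## Subadditive Utilities

When all agents are protected and MaxUSW can be solved exactly, no prices of either kind are needed. The following reduction uses the same oracle as that of Kawase and Sumita with $\alpha=1$.

**Theorem 2.** Let $\mathcal U$ be a class of subadditive utility functions that is closed under positive scaling. With polynomially many calls to an exact algorithm for MaxUSW on $\mathcal U$, we can approximate the envy-free MaxESW on $\mathcal U$ within $1/(1+5\sqrt n)$ in polynomial time.

*Proof.* Take $W=N$ and $\alpha=1$. Lemma 2 uses no prices, and the call on $N\setminus W$ in Lemma 4 disappears. It remains to replace Step (c) of Lemma 3.

For each $i$ and $\ell$, solve MaxUSW with the utilities $\tilde u_j$ for agent $i$ together with the agents in layer $\ell$ of $\mathbf A^{-i}$. If the solution exceeds the welfare of that layer by more than $\sigma_i+0.1$, use it as the new layer $\ell$ and return to Step (a). As before, $F$ increases by more than $0.1$.

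By subadditivity and monotonicity, giving a set $T$ to $i$ costs each other agent $j$ of the layer at most $\tilde u_j(T)$. At termination, averaging over the layers therefore gives

$$\tilde u_i(T)\le\sigma_i+0.1+\frac1G\sum_{j\ne i}\tilde u_j(T)\qquad(\forall i,\ T).$$

Let $p$ be envy-free, take $T=X_i$ with $\mathbf X\sim p$, and use the last two inequalities of (9). This gives $U_i(p)\le\tau_i$. The proof of $\sum_id_i\tau_i\le4.25\kappa$ is unchanged, and here $d=z$. Thus the conclusion of Lemma 4 holds, and the proof of Theorem 1 applies. $\square$

The bound $U_i(p)\le\tau_i$ holds for each agent separately, which has a structural consequence.

**Corollary 4.** In a market with subadditive utilities, let $\bar U_i$ be the largest utility of agent $i$ in any envy-free lottery. Then a single envy-free lottery gives every agent $i$ at least $\bar U_i/(1+5\sqrt n)$.

*Proof.* We may assume $\mu\ge1$. The preceding proof gives $\bar U_i\le\tau_i$ whenever no violated allocation is found. Through (10), every feasible point of (3) therefore satisfies $\sum_iz_i\bar U_i\le1.05\,\Gamma\le1+5\sqrt n$. Apply LP duality to (2) with the right-hand sides $\bar U_i$ in place of 1, and normalize. $\square$

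## Hardness for Matroid-additive Utilities

We now show that the order $\sqrt k$ cannot be improved. The priced MaxUSW is solvable exactly for matroid-additive utilities, so these bounds also apply to every polynomial-time reduction to that problem.

### Value Queries

Fix $k\ge10$. Let $K$ be the power of two with $\sqrt k\le K<2\sqrt k$, and let $M$ be a positive multiple of $K$. The market has

- agents $N=\{0,1,\dots,k\}$, where $W$ is either $\{1,\dots,k\}$ or $N$;
- goods $E=C\cup\{e_1,\dots,e_k\}$, where $C=\{1,\dots,M\}\times\{1,\dots,K\}$.

For $S\subseteq C$, let $f_0(S)=\min\{|S|,M\}$. Let $H\subseteq C$ contain one good from each of the $M$ rows. Let $f_H$ be the rank function of the matroid with independent sets

$$\{S\subseteq C:\ |S|\le M,\ |S\cap H|\le2M/K\}.$$

For $f\in\{f_0,f_H\}$, the *$f$-market* has the matroid-additive utilities

$$u_0(S)=f_0(S\cap C),\qquad u_j(S)=K\cdot f(S\cap C)+2M\cdot|S\cap\{e_j\}|\quad(j=1,\dots,k).$$

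In the $f_H$-market, give $H$ to agent 0 and $e_j$ to agent $j$. Agent 0 receives $M$ and envies nobody. Each agent $j\ge1$ receives $2M=u_j(H)$ and values the remaining bundles at zero. Hence $\mathrm{OPT}\ge M$.

In the $f_0$-market, a $W$-envy-free lottery satisfies $U_j(p)\ge K\,U_0(p)$ for every $j\ge1$. On the other hand, $\sum_{j\ge1}U_j(p)\le K|C|+2Mk$. Therefore

$$U_0(p)\le M\Bigl(\frac Kk+\frac2K\Bigr)\le\frac{3M}{\sqrt k}.\tag{11}$$

The last step holds because the expression is convex in $K$ and equals $3M/\sqrt k$ at both $K=\sqrt k$ and $K=2\sqrt k$.

**Theorem 3.** Let $k\ge10$ and $n=k+1$, and let $W$ consist of $k$ agents or of all agents. Suppose that a randomized algorithm, on every matroid-additive market, returns with probability at least $1/2$ a $W$-envy-free lottery with ESW greater than $(3/\sqrt k)\,\mathrm{OPT}$ whenever $\mathrm{OPT}>0$. Then, for infinitely many $m$, the number of its value queries plus output bundles is at least $\frac12\exp\bigl((m-k)/(4k^{3/2})\bigr)$ in the worst case.

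*Proof.* Choose the good of $H$ in each row uniformly and independently. For a fixed $S\subseteq C$, fix a subset $S'\subseteq S$ of size $\min\{|S|,M\}$. If $S'$ is independent in the matroid of $H$, then $f_H(S)=f_0(S)$. Thus

$$f_H(S)\ne f_0(S)\ \Longrightarrow\ |S'\cap H|>2M/K.\tag{12}$$

The variable $|S'\cap H|$ is a sum of $M$ independent indicators and has mean at most $M/K$. By Hoeffding's inequality, the event in (12) has probability at most $\exp(-2M/K^2)$.

Let $b$ bound the number of queries and output bundles. Fix the random bits of the algorithm and run it on the $f_0$-market. Except with probability $b\exp(-2M/K^2)$, the two markets agree on every set that it queries or outputs. In that event, it returns the same lottery on the $f_H$-market. If this lottery is $W$-envy-free there, then it is also $W$-envy-free in the $f_0$-market, so it satisfies (11) and the algorithm fails.

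Hence $b\ge\frac12\exp(2M/K^2)$. The theorem follows from $m-k=MK$ and $K^3<8k^{3/2}$. $\square$

### Succinctly Represented Utilities

Following Dobzinski and Vondrák (2012), we hide $H$ in a satisfying assignment. We use two known results.

- If satisfiability of formulas with at most one satisfying assignment is decidable in polynomial time, then NP = RP (Valiant and Vazirani 1986).
- For every fixed prime power $K$ and $\varepsilon>0$, there is a polynomial-time encoding $\mathrm{Enc}\colon\{0,1\}^s\to\{1,\dots,K\}^M$, with $M$ polynomial in $s$ and divisible by $K$, that has the following property. Given any word, we can list in polynomial time all messages whose encodings agree with it in at least $(1/K+\varepsilon)M$ positions (Guruswami and Sudan 2000).

**Theorem 4.** Fix $k$, $n$, and $W$ as in Theorem 3. Unless NP = RP, no polynomial-time algorithm approximates the $W$-envy-free MaxESW within a ratio greater than $3/\sqrt k$ for matroid-additive utilities given by Boolean circuits.

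*Proof.* Take $\varepsilon=1/K^2$, and let $\phi$ be a formula with at most one satisfying assignment. If it has one, say $x$, put $H=\{(t,\mathrm{Enc}(x)_t):1\le t\le M\}$ and $f=f_H$. Otherwise put $f=f_0$.

We claim that $f(S)$ can be computed from $\phi$ and $S$ in polynomial time. Choose $S'$ as in (12), and let $S'_t$ be its part in row $t$. Form $K^2$ words such that exactly

$$K\cdot|S'\cap\{(t,a)\}|+K-|S'_t|$$

of them have the symbol $a$ in position $t$. These numbers are nonnegative and sum to $K^2$ over $a$.

If $f(S)\ne f_0(S)$, then by (12) the total agreement of these words with $\mathrm{Enc}(x)$ is

$$K|S'\cap H|+KM-|S'|>KM+M.$$

So one word agrees with $\mathrm{Enc}(x)$ in more than $(1/K+1/K^2)M$ positions. We decode all the words and check each listed message against $\phi$. If a satisfying assignment appears, we know $H$ and return $f_H(S)$. Otherwise we return $f_0(S)$. This proves the claim.

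We can therefore construct circuits for the $f$-market in polynomial time. By (11), an algorithm with a ratio greater than $3/\sqrt k$ returns a lottery with ESW greater than $3M/\sqrt k$ if and only if $\phi$ is satisfiable. $\square$

## Conclusion

We extended the reduction from MaxESW to MaxUSW to lotteries in which $k$ agents are exactly envy-free, assuming a priced welfare algorithm and supporting prices for those agents. For matroid-additive, gross-substitutes, and submodular utilities given by value queries, the best polynomial-time ratio is $\Theta(1/\sqrt k)$. In particular, it is $\Theta(1/\sqrt n)$ for the envy-free MaxESW. The optimal constants remain open.
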